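# Byzantine Fault-Tolerant Learning of Halfspaces in Quasi-Polynomial Time with Polylogarithmically Many Mobile Faults

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study classification in a synchronous master-workers system where the Byzantine workers may be different in every iteration. Each of $n$ workers draws one example per iteration. An adversary inspects these examples and replaces any $f$ of them. We assume only that the data are linearly separable and have $b$-bit coordinates in dimension $d$; no margin or other distributional condition is needed. Whenever $n>2f$, we show that the master can learn a classifier of error at most $\epsilon$, with probability $1-\delta$, in time $\exp(O(f^8\log^2 d))\,(b/\epsilon\delta)^{O(f^4)}$. In particular, with three workers and a third of all examples corrupted, any accuracy is reached in time $d^{O(\log d)}\,\mathrm{poly}(b/\epsilon\delta)$. The classifier is a decision list rather than a halfspace. An honest majority is necessary. When $f/n$ is constant and $\epsilon$ is a small enough constant, so is a number of iterations exponential in $f$.

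## 1 Introduction

The system consists of a master, $n$ workers and an unknown distribution of labelled examples $(X,Y)$, with $Y\in\{-1,1\}$. The point $X$ belongs to $\mathcal X$, the set of nonzero vectors in $\mathbb Z^d$ whose entries have magnitude at most $2^b$. The examples are separated by an unknown $w^*\in\mathbb R^d$:

$$Y\langle w^*,X\rangle>0 .\tag{1}$$

An affine threshold can be accommodated by a constant coordinate. The master seeks a classifier $h$ whose error, $\mathsf{Prob}(h(X)\ne Y)$, is at most $\epsilon$.

In every iteration, each worker independently draws an example and is asked to report $a=YX$. Up to sign, this is the stochastic gradient of the hinge cost $\max\{0,1-Y\langle w,X\rangle\}$ at $w=0$. The communication is therefore that of parallelized stochastic gradient descent (SGD). We write $\mathcal D$ for the distribution of $a$.

Gupta and Vaidya [12] studied this system for linear regression. Their comparative gradient clipping filter makes no assumption on the probability distribution of the data. It also compares only reports from the same iteration, and keeps no record of who sent what. Its guarantee requires $f/n<1/(1+2\mu/\lambda)$, where the condition parameter $\mu/\lambda$ is at least $d$.

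These features suggest a question. Suppose that past behaviour says nothing about a worker, and all that is known is that most reports *within each iteration* are genuine. How much can be learned efficiently from arbitrary data?

### 1.1 Problem of Mobile Byzantine Failures

The adversary has unlimited computing power. It knows the distribution, the algorithm and everything that has happened so far. In each iteration it sees the $n$ draws, and then replaces at most $f$ of them. It does not see future draws. We call the unreplaced reports *honest*. The master substitutes a fixed element of $\mathcal X$ for any missing or malformed report.

Two special cases are easy.

- If the faulty workers never change, the master can train one classifier per worker and take a majority vote.
- If $\mathcal D$ has small support and $n$ is small, the master can wait until $f+1$ workers report the same point.

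In general, however, every worker may lie in a constant fraction of the iterations, and no point need appear twice. Each iteration then says only that $w^*$ lies in most of $n$ given halfspaces. This constraint is not convex.

### 1.2 Summary of Contribution

Theorem 1 shows that, under (1), any honest majority suffices to reach any error $\epsilon$. The time is quasi-polynomial in $d$ when $f$ is polylogarithmic in $d$ and $b/\epsilon\delta$ is polynomial. The bound does not involve the margin, the conditioning or the size of the data set. We know of no earlier algorithm for this problem that is subexponential in $d$, even for $n=3$ and $f=1$.

The algorithm rests on three ideas.

1. Any two iterations yield homogeneous quadratic inequalities that $w^*$ must satisfy. The master solves a sum-of-squares relaxation of these inequalities, of degree $O(f^5\log d)$.
2. At this degree, every nondegenerate solution of the relaxation excludes a labelling of a noticeable fraction of tuples of points, *under every distribution*. This is the main step, and it takes the place of a margin assumption.
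3. A recursion on majorities converts excluded labellings into a classifier, although the master never knows that any particular report is honest.

Proposition 1 shows that the restrictions on $f$ are needed. Corollary 1 applies the theorem to regression with bounded noise.

### 1.3 Related Work

Gradient filters for Byzantine SGD are studied in [7, 12, 24]. Methods that use history assume a fixed faulty set [13], or one that changes in a vanishing fraction of the iterations [10]. Mobile adversaries go back to Ostrovsky and Yung [18].

If faults are limited only to an average rate, we obtain the malicious noise model and its variants. There, an error of the order of that rate is unavoidable [6, 14]. Efficient halfspace learners tolerate a constant rate under conditions on the distribution or the margin [3, 9, 21, 25]. Without such conditions, even weak learning is hard in polynomial time under complexity assumptions [8, 22]. Our guarantee escapes these limits because the bound $f$ holds in every iteration.

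The closest earlier result is by Arora and Ge [2]. They learn parities when the label errors in each small batch obey a constraint, by linearizing polynomial equations. Halfspaces give inequalities instead. Rational approximation handles Boolean combinations of inequalities with degree logarithmic in the inverse margin [5, 15]. Without a margin, sign-representing even a conjunction of two halfspaces can require degree $\Omega(d)$ [20]. We avoid this obstacle by using the independence of the workers' draws.

We use the relaxation of [16], the ellipsoid method as an online learner [17], and decision lists [19]. Concentrating a pseudo-distribution by low-degree reweighting is an idea of Barak, Kothari and Steurer [4]. Our proof combines it with the classical device of touching a convex function by a paraboloid. Prediction from excluded labellings appears, in fault-free settings, in [1, 23].

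## 2 Learning With the Proposed Comparison Test

The master listens to only $2f+1$ workers, so in this section and Section 3.1 we take $n=2f+1$. Let

$$N=2n,\qquad r=2f+2,\qquad \rho=1+\frac1{32N^3}.$$

Let $m$ be the smallest power of two that is at least $256N^4\log_2(8d)$. Set

$$k=Nm,\qquad \beta=(8d)^{-k},\qquad \theta=(\epsilon/8)^N\beta,\qquad \tau=\theta^n/2,\qquad \eta=\Big(\frac{\epsilon\tau}{4n}\Big)^n,$$

$$J=\Big\lfloor \frac{2n}{\tau}\Big\rfloor+1,\qquad R=\Big\lceil \eta^{-2}\ln\frac{12JN|\mathcal X|^N}{\delta}\Big\rceil,\qquad \zeta=\frac{\delta}{3J(nR)^N}.$$

A *form* is a homogeneous polynomial in $w\in\mathbb R^d$. A linear functional $L$ on forms of degree $2k$ is stored by its values on the $M\le d^{2k}$ monomials. We call $L$ *positive* if $L(p^2)>0$ for every nonzero form $p$ of degree $k$.

For positive $L$ and $a\in\mathcal X$, let $u_a(w)=\nu\langle w,a\rangle$, where $\nu$ is the unique integer power of two for which

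$$4^{-k}<L(u_a^{2k})\le1.\tag{2}$$

Note that $u_{-a}=-u_a$.

**Comparison test.** Fix a positive $L$ and a tuple $(a_1,\ldots,a_N)\in\mathcal X^N$. A *quorum* is a set $S$ consisting of $f+1$ indices from $\{1,\ldots,n\}$ and $f+1$ indices from $\{n+1,\ldots,N\}$. For $c\in\{-m,\ldots,m\}^N$, define

$$\ell_i=\begin{cases}\rho^{c_i}u_{a_i},& i\le n,\\ -\rho^{c_i}u_{a_i},& i>n,\end{cases}\qquad\quad g_{S,c}=(r-1)\sum_{i\in S}\ell_i^2-\Big(\sum_{i\in S}\ell_i\Big)^2.\tag{3}$$

The quorum $S$ is *violated* if $L(p^2g_{S,c})<0$ for some $c$ and some form $p$ of degree $k-1$. This depends only on the entries indexed by $S$. The tuple is *rejected* if every quorum is violated.

The master performs the following two steps.

**S1: Solving the relaxation.** The master runs the ellipsoid method in $\mathbb R^M$. Let $I$ be the bound on its number of proposals, established in Step 1 of Section 3.1. Each proposal $L$ is treated as follows.

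- If $L$ is not positive, the master finds $p\ne0$ with $L(p^2)\le0$. It returns the cut $L'(p^2)\ge0$, where $L'$ is the variable.
- Otherwise, it reads $\lceil\zeta^{-1}\ln(3I/\delta)\rceil$ fresh pairs of iterations, each pair giving a tuple of $N$ reports. If some tuple has a violated quorum, it returns the corresponding cut $L'(p^2g_{S,c})\ge0$.
- If no quorum is violated, it keeps $L$ and proceeds to S2.

**S2: Building a decision list.** An iteration *hits* a set $E\subseteq\mathcal X$ if at least $f+1$ of its reports lie in $E$. The master maintains a set $U=-U$ of unclassified points, initially $\mathcal X$, and runs at most $J$ stages.

In each stage it reads $N$ fresh blocks of $R$ iterations. The blocks are numbered $N,N-1,\ldots,1$ in the order in which they are read. Let $F_j(E)$ be the fraction of iterations in block $j$ that hit $E$.

Let $\mathcal R_N$ be the set of rejected tuples. For $j=N,\ldots,1$ and $z\in\mathcal X^{j-1}$, define

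$$A(z)=\{a\in U:(z,a)\in\mathcal R_j\},\qquad \bar A(z)=A(z)\cup(-A(z)),$$

$$\mathcal R_{j-1}=\{z\in\mathcal X^{j-1}:F_j(\bar A(z))\ge\tau\}.\tag{4}$$

These sets are not listed explicitly; membership is evaluated recursively.

The master searches for an index $j$ and a tuple $z\in\mathcal X^{j-1}$, whose $i$-th entry is a report from block $i$, such that

$$z\in\mathcal R_{j-1}\qquad\text{and}\qquad F_j(A(z))=0.\tag{5}$$

If there is none, it stops. Otherwise, it assigns the label $-1$ to $A(z)$ and the label $+1$ to $\bar A(z)\setminus A(z)$. It then removes $\bar A(z)$ from $U$ and begins the next stage.

Points that are still in $U$ at the end receive the label $+1$. This defines $h$.

## 3 Fault-Tolerance Property

**Assumption 1:** The examples lie in $\mathcal X\times\{-1,1\}$, and all of them satisfy (1) for some $w^*$.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $d\ge2$, $b\ge1$, $f\ge1$, $n>2f$ and $\epsilon,\delta\in(0,1/2]$. Against every adversary described in Section 1.1, the algorithm of Section 2 outputs a classifier $h$ of error at most $\epsilon$, with probability at least $1-\delta$. The number of iterations, the running time and the time to evaluate $h$ are all at most*

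$$\exp\big(O(f^8\log^2d)\big)\cdot\Big(\frac b{\epsilon\delta}\Big)^{O(f^4)},$$

*where the implied constants are absolute.*

The following elementary bound applies to all algorithms, efficient or not.

**Proposition 1.** *Let $d\ge2$ and $0<\epsilon\le1/3$. Suppose that an algorithm achieves error at most $\epsilon$ with probability at least $2/3$, for all data satisfying Assumption 1 and all adversaries. Then $n>2f$, and its worst-case number of iterations is at least*

$$\frac13\Big(\frac{f+1}{9\epsilon n}\Big)^{f+1}.$$

For example, let $f/n\ge\alpha$ for a constant $\alpha>0$. Fix $\epsilon\le\alpha/18$ and $\delta=1/3$, and let $b$ be polynomial in $d$. The two results then show that learning in quasi-polynomial time is possible exactly when $n>2f$ and $f$ is at most polylogarithmic in $d$.

The theorem also gives a prediction guarantee for the bounded-noise regression problem of [12], with no condition on $\mu/\lambda$.

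**Corollary 1.** *Let $n>2f$. Suppose that the workers report pairs $(X,Y)\in\mathbb Z^d\times\mathbb Z$ with entries of magnitude at most $2^b$. Suppose also that $|Y-\langle w^*,X\rangle|\le\xi$ for a known integer $\xi\le2^b$. Within the bounds of Theorem 1, and with probability at least $1-\delta$, the master can find a predictor $\hat y$, not necessarily linear, with*

$$\mathsf{Prob}\big(|\hat y(X)-Y|>\xi+1\big)\le\epsilon.$$

The additive $1$ is the unit of numerical precision.

### 3.1 Proof of Theorem 1

We use the following notation.

- A *separator* is a vector $w$ with $\langle w,a\rangle>0$ for all $a$ in the support of $\mathcal D$.
- For positive $L$, forms of degree $k$ carry the inner product $L(pq)$. Its norm is $\|p\|=L(p^2)^{1/2}$.
- The Euclidean norm of a vector is $|\cdot|$.
- For forms $G$ and $H$, we write $G\preceq H$ if $H-G$ is a sum of squares.
- A *signing* of a tuple is obtained by negating any of its entries.

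We rely on the standard guarantee for the central-cut ellipsoid method.

**Lemma 1** (Ref. [11, Theorem 3.2.1 and its proof]). *Let $K\subset\mathbb R^M$ be a convex body of volume at least $2^{-B}$, contained in the ball of radius $2^B$ about the origin. The ellipsoid method proposes rational points of bit length $\mathrm{poly}(M,B)$. Suppose that each proposal $L$ is answered by a nonzero rational vector $y$ with $\langle y,L'\rangle\ge\langle y,L\rangle$ for all $L'\in K$. Then at most $\mathrm{poly}(M,B)$ proposals can be answered. Each update takes time polynomial in $M$, $B$ and the bit length of $y$.*

**Some useful properties:** Fix a positive $L$ and points $a_1,\ldots,a_N\in\mathcal X$, and write $u_i=u_{a_i}$. Let $\mathcal A$ be the set of $\alpha\in\mathbb Z_{\ge0}^N$ with $\sum_i\alpha_i=k$. For $\alpha\in\mathcal A$, the product $u^\alpha=\prod_iu_i^{\alpha_i}$ is a nonzero form of degree $k$. Define

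$$\Phi(\alpha)=\ln\|u^\alpha\|^2.$$

Since $u^{2\alpha}=u^{\alpha+\Delta}u^{\alpha-\Delta}$, the Cauchy–Schwarz inequality gives

$$2\Phi(\alpha)\le\Phi(\alpha+\Delta)+\Phi(\alpha-\Delta)\qquad\text{whenever }\alpha,\ \alpha\pm\Delta\in\mathcal A.\tag{6}$$

Among the maximizers of $\Phi$, take one of largest Euclidean norm. Suppose it has two positive coordinates. Moving one unit between them, in either direction, gives another maximizer by (6). One of these two has larger norm, a contradiction. So the maximum is attained at a vertex of $\mathcal A$, and (2) yields

$$\Phi(\alpha)\le0\qquad\text{for all }\alpha\in\mathcal A.\tag{7}$$

Finally, for every integer $j\ge1$,

$$0\preceq G\preceq H\quad\Longrightarrow\quad G^j\preceq H^j.\tag{8}$$

Indeed, $H^j-G^j=(H-G)\sum_{i<j}H^iG^{j-1-i}$, and a product of sums of squares is a sum of squares.

The proof has four steps:

1. The functional found in S1 rarely rejects a tuple of genuine draws.
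2. Every positive functional rejects some signing of a noticeable fraction of tuples.
3. These two facts make S2 produce an accurate classifier.
4. The cost is as claimed.

**Step 1:** We show that S1 terminates and that, with probability at least $1-\delta/3$, its output satisfies

$$\mathcal D^N(\mathcal R_N)\le\zeta.\tag{9}$$

Let $w$ be a separator, and consider the reports of two iterations. Every quorum $S$ contains an honest index from each iteration. The numbers $\ell_i(w)$, $i\in S$, therefore include a positive one and a negative one. The magnitude of their sum is thus at most the sum of $r-1$ of their magnitudes. By Cauchy–Schwarz,

$$g_{S,c}(w)\ge0.$$

Consequently, the evaluation functional $L_w:G\mapsto G(w)$ satisfies every cut returned in S1.

The system $\langle w,a\rangle\ge1$, with $a$ ranging over the support of $\mathcal D$, is feasible. By Cramer's rule, it has an integer solution $w_0$ with entries of magnitude at most $d!\,2^{bd}$. Every point of the grid

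$$(2kd\,2^b+1)\,w_0+\{0,\ldots,2k\}^d$$

is then a separator. No nonzero polynomial of degree $2k$ vanishes on this grid. Hence $M$ of the corresponding functionals $L_w$ are linearly independent.

Let $K$ be the convex hull of these $M$ functionals and the origin. It is a simplex with integer vertices, so its volume is at least $1/M!$. The logarithm of its radius is polynomial in $k,d,b$. Every cut holds on $K$, while the proposal either violates the cut or lies on its boundary. Lemma 1 therefore bounds the number of proposals by some $I=\mathrm{poly}(M,b)$.

Now suppose that a positive proposal fails (9). Except with probability $\delta/(3I)$, the *draws* of one of the fresh pairs of iterations form a rejected tuple. Whatever the adversary replaces, $f+1$ draws survive in each of the two iterations. Their indices form a quorum, and this quorum is still violated in the reported tuple. So the proposal is not kept. A union bound over the proposals completes this step.

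**Step 2:** Fix any positive $L$, and let $\mathbf m=(m,\ldots,m)\in\mathcal A$. We first show that independent points have a noticeable joint moment.

**Lemma 2.** *If $a_1,\ldots,a_N$ are drawn independently from any one distribution on $\mathcal X$, then $\Phi(\mathbf m)\ge\ln\beta$ with probability at least $\beta$.*

*Proof.* Write $u_a(w)=\langle w,\tilde a\rangle$. Let $\Sigma=\mathbb E(\tilde a\tilde a^T)$ and $s(w)=w^T\Sigma w=\mathbb E(u_a^2)$. With $\Sigma^+$ denoting the pseudoinverse,

$$\mathbb E(\tilde a^T\Sigma^+\tilde a)=\operatorname{rank}\Sigma\le d.$$

So some $a$ in the support has $\tilde a^T\Sigma^+\tilde a\le d$. For this point, Cauchy–Schwarz shows that the quadratic form $d\,s-u_a^2$ is nonnegative. Thus $u_a^2\preceq d\,s$. From (8) and (2),

$$L(s^k)\ge d^{-k}L(u_a^{2k})>(4d)^{-k}\ge2\beta.$$

Let $P=u_1^2\cdots u_N^2$. By independence, $\mathbb EP=s^N$. For each $j$, the variance $\mathbb E(P^{2j})-(\mathbb E(P^j))^2$ is a sum of squares. Using (8) and induction over $j=1,2,4,\ldots$, we obtain $(\mathbb EP)^m\preceq\mathbb E(P^m)$. Therefore,

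$$\mathbb E\,L(P^m)\ge L(s^k)\ge2\beta.$$

By (7), $L(P^m)=\exp\Phi(\mathbf m)$ is at most $1$. It must therefore be at least $\beta$ with probability at least $\beta$. ∎

The next lemma is where the logarithmic degree is used. The function $\Phi$ is convex, and it rises by at most $k\ln(8d)$ from the centre of a simplex whose side has order $k$. It must therefore be almost affine somewhere. At such a place, the magnitudes of $u_1,\ldots,u_N$ are almost proportional, and only their signs remain to be fixed.

**Lemma 3.** *If $\Phi(\mathbf m)\ge\ln\beta$, then some signing of $(a_1,\ldots,a_N)$ is rejected.*

*Proof.* Let $\kappa=\ln\rho$, so that $1/(64N^3)\le\kappa\le1/(32N^3)$. Let $\alpha^*$ maximize

$$\Phi(\alpha)-\kappa|\alpha-\mathbf m|^2$$

over $\mathcal A$, and put $c=\mathbf m-\alpha^*$. Comparing with $\alpha=\mathbf m$ and using (7),

$$|c|^2\le\frac{k\ln(8d)}{\kappa}\le64N^4m\ln(8d)\le\frac{m^2}4.$$

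Hence $c$ is admissible in (3), and every coordinate of $\alpha^*$ is at least $m/2\ge N$.

Define $v_i=\rho^{c_i}u_i$ and

$$\Psi(\alpha)=\ln\|v^\alpha\|^2=\Phi(\alpha)+2\kappa\langle c,\alpha\rangle.$$

Let $\Delta$ be an integer vector with zero sum and $|\Delta|\le N$. Then $\alpha^*\pm\Delta\in\mathcal A$, and the maximality of $\alpha^*$ gives

$$\Psi(\alpha^*\pm\Delta)\le\Psi(\alpha^*)+\kappa|\Delta|^2.$$

The function $\Psi$ also satisfies (6). The upper bound at $\alpha^*-\Delta$ therefore gives a matching lower bound at $\alpha^*+\Delta$. Thus,

$$|\Psi(\alpha^*+\Delta)-\Psi(\alpha^*)|\le\kappa N^2\le\frac1{32N}.\tag{10}$$

Let $\mathbf 1=(1,\ldots,1)$, $\pi=v^{\alpha^*-\mathbf 1}$ and $Z=\|v^{\alpha^*}\|^2$. Consider any $\gamma\in\mathbb Z_{\ge0}^N$ with sum $N$. It satisfies $|\gamma-\mathbf 1|^2=|\gamma|^2-N\le N^2$. Applying (10) with $\Delta=\gamma-\mathbf 1$,

$$\big|L(\pi^2v^{2\gamma})-Z\big|\le\frac Z{16N}.\tag{11}$$

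We now fix the signs. Let $\sigma_1=1$, and let $\sigma_2,\ldots,\sigma_N$ be independent uniform signs. Define

$$p=\pi\prod_{i=2}^N(v_1+\sigma_iv_i),\qquad q_i=\sigma_iv_i\,p.$$

The form $p$ has degree $k-1$. Averaging over the signs, and applying (11) to each of the $2^{N-1}$ resulting terms,

$$\mathbb E\|q_1\|^2=L\Big(\pi^2v_1^2\prod_{i\ge2}(v_1^2+v_i^2)\Big)\ge2^{N-1}\Big(1-\frac1{16N}\Big)Z.$$

For $j\ge2$, we have

$$q_1-q_j=\pi\,(v_1^2-v_j^2)\prod_{i\ne1,j}(v_1+\sigma_iv_i).$$

Therefore,

$$\mathbb E\|q_1-q_j\|^2=L\Big(\pi^2\big(v_1^4-2v_1^2v_j^2+v_j^4\big)\prod_{i\ne1,j}(v_1^2+v_i^2)\Big)\le2^{N-2}\cdot\frac{4Z}{16N}.$$

The last inequality follows from (11), because the coefficients $1,-2,1$ sum to zero. Summing over $j$ gives at most $2^{N-1}Z/8$, which is less than $\frac14\mathbb E\|q_1\|^2$. Hence, for some choice of signs,

$$\sum_{j=1}^N\|q_j-q_1\|^2<\frac14\|q_1\|^2.\tag{12}$$

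In particular, $\|q_j\|\ge\|q_1\|/2$ for every $j$.

Replace $a_i$ by $\sigma_ia_i$ for $i\le n$, and by $-\sigma_ia_i$ for $i>n$. For this signing, $\ell_i=\sigma_iv_i$ in (3). Let $S$ be any quorum, and let $\bar q$ be the average of the $q_i$, $i\in S$. Then

$$\begin{aligned}L(p^2g_{S,c})&=r\sum_{i\in S}\|q_i-\bar q\|^2-\sum_{i\in S}\|q_i\|^2\\&\le r\sum_{i\in S}\|q_i-q_1\|^2-\frac r4\|q_1\|^2<0,\end{aligned}$$

by (12). So every quorum is violated. ∎

**Step 3:** Condition on an output $L$ of S1 that satisfies (9). We first identify two events, each of probability at least $1-\delta/3$.

For a set $E$, an iteration hits $E$ if all $n$ of its draws lie in $E$. It can hit $E$ only if at least one draw lies in $E$. These two conditions do not involve the adversary, and their probabilities are $\mathcal D(E)^n$ and at most $n\mathcal D(E)$.

The sets $A(z)$ and $\bar A(z)$, for $z\in\mathcal X^{j-1}$, are determined before block $j$ is read. There are at most $2|\mathcal X|^N$ of them. By Hoeffding's inequality, all these sets, in all blocks and stages, satisfy

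$$\mathcal D(E)^n-\eta\le F_j(E)\le n\mathcal D(E)+\eta,\tag{13}$$

except with probability $4JN|\mathcal X|^N\exp(-2R\eta^2)\le\delta/3$. This is the first event.

The second event is that, in every stage, no tuple whose $i$-th entry is a draw from block $i$, for $i=1,\ldots,N$, is rejected. By (9), it fails with probability at most $J(nR)^N\zeta=\delta/3$.

Assume from now on that both events hold. Note that $\eta\le\tau/2$.

*Every rule that is added is accurate.* Let $z$ satisfy (5). From (4) and (13),

$$\mathcal D(\bar A(z))\ge\frac\tau{2n},\qquad\mathcal D(A(z))\le\eta^{1/n}=\frac{\epsilon\tau}{4n}\le\frac\epsilon2\,\mathcal D(\bar A(z)).\tag{14}$$

Consider an example with $a=YX\in\bar A(z)\setminus A(z)$, so that $-a\in A(z)$. If $Y=1$, then $X=a$ receives the label $+1$. If $Y=-1$, then $X=-a$ receives the label $-1$. Thus the rule can err only when $YX\in A(z)$.

The sets $\bar A(z)$ chosen in different stages are disjoint. By (14), the rules together contribute error at most $\epsilon/2$, and fewer than $J$ rules are added. The master therefore stops at a stage in which (5) has no solution.

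*A solution exists whenever $\mathcal D(U)\ge\epsilon/2$.* For $z\in\mathcal X^j$, let $\phi(z)$ be the probability that $N-j$ independent draws from $\mathcal D$ all lie in $U$ and have a signing $z'$ with $(z,z')\in\mathcal R_N$. Apply Lemmas 2 and 3 to $\mathcal D$ conditioned on $U$. For the empty tuple, this gives

$$\phi(\emptyset)\ge(\epsilon/2)^N\beta=4^N\theta.$$

We claim that, for $z\in\mathcal X^j$,

$$\phi(z)\ge4^{N-j}\theta\quad\Longrightarrow\quad z\in\mathcal R_j.\tag{15}$$

For $j=N$, this holds because $\phi$ is the indicator of $\mathcal R_N$. Assume it for $j$, and let $z\in\mathcal X^{j-1}$ have $\phi(z)\ge4^{N-j+1}\theta$.

If $a\in U\setminus\bar A(z)$, then neither $(z,a)$ nor $(z,-a)$ is in $\mathcal R_j$. By the induction hypothesis, $\phi(z,a)+\phi(z,-a)<2\cdot4^{N-j}\theta$. Conditioning on the first draw,

$$4^{N-j+1}\theta\le\phi(z)\le\mathcal D(\bar A(z))+2\cdot4^{N-j}\theta.$$

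Hence $\mathcal D(\bar A(z))\ge\theta$. By (13), $F_j(\bar A(z))\ge\theta^n-\eta\ge\tau$, so $z\in\mathcal R_{j-1}$. This proves (15). In particular, $\emptyset\in\mathcal R_0$.

Now choose a longest tuple $z\in\mathcal R_0\cup\cdots\cup\mathcal R_N$ whose $i$-th entry is an *honest* report from block $i$. By the second event, its length is $j-1$ for some $j\le N$.

Suppose that an iteration of block $j$ hits $A(z)$. One of its reports in $A(z)$, say $a$, is honest. Then $(z,a)\in\mathcal R_j$ is a longer such tuple, a contradiction. Therefore $F_j(A(z))=0$, and $z$ satisfies (5).

It follows that $\mathcal D(U)<\epsilon/2$ when the master stops. The error of $h$ is thus at most $\epsilon$. The total probability of failure in Steps 1 and 3 is at most $\delta$.

**Step 4:** We have $N\le6f$ and $k=O(f^5\log d)$. Hence,

$$\ln M+\ln(1/\beta)=O(f^5\log^2d),\qquad\ln(1/\eta)=O\big(f^7\log^2d+f^3\log(1/\epsilon)\big).$$

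Since $|\mathcal X|\le2^{(b+2)d}$, the logarithms of $J$, $(2nR)^N$ and $1/\zeta$ are all

$$O\big(f^8\log^2d+f^4\log(b/\epsilon\delta)\big).$$

A comparison test examines at most $4^n(2m+1)^N$ pairs $(S,c)$. For each pair, it checks whether the rational quadratic form $p\mapsto L(p^2g_{S,c})$ is positive semidefinite. Symmetric Gaussian elimination decides this in time $\mathrm{poly}(M,b,k)$, and supplies a rational $p$ when the answer is no. Positivity of $L$ is checked in the same way.

In each stage of S2, the master first computes and stores which of the reports lie in $U$. Membership of a tuple in any $\mathcal R_j$ then takes at most $(2nR)^N$ comparison tests, by (4). The search in (5) has at most $N(nR)^N$ candidates. To evaluate $h(x)$, or to decide whether $x\in U$, the master goes through the stored stages in order and makes two such membership queries in each.

The number of iterations and all running times are therefore polynomial in the quantities just bounded. This proves Theorem 1. ∎

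### 3.2 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Let $x$ and $x'$ be two distinct standard basis vectors, with probabilities $1-3\epsilon$ and $3\epsilon$. The label of $x$ is $+1$. Consider the two instances given by the two possible labels of $x'$. Both are separable, and no classifier has error at most $\epsilon$ on both.

If $n\le2f$, divide the workers into two groups of size at most $f$. The adversary makes the first group label $x'$ by $+1$, and the second group label it by $-1$. In either instance it alters only one group, and the master's view is the same. So the algorithm cannot succeed with probability $2/3$ on both.

For the bound on iterations, the adversary replaces every draw of $x'$ by $x$ whenever there are at most $f$ such draws. It is unable to do so with probability at most

$$p_0=\binom n{f+1}(3\epsilon)^{f+1}\le\Big(\frac{9\epsilon n}{f+1}\Big)^{f+1}$$

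per iteration. Over $T$ iterations, the master's views of the two instances can be coupled to agree except with probability $Tp_0$. The two success probabilities then sum to at most $1+Tp_0$. Hence $Tp_0\ge1/3$. ∎

*Proof of Corollary 1.* For a pair $(X,Y)$, let $\Lambda=[Y-\xi,Y+\xi]$. For $s=0,\ldots,b+1$, let $t_s^-$ be the largest multiple of $2^s$ strictly below $\Lambda$, and let $t_s^+$ be the smallest one strictly above it. Label $(X,t_s^-)$ by $+1$ and $(X,t_s^+)$ by $-1$. These points have entries of magnitude at most $2^{b+2}$, and $(w^*,-1)$ separates them.

The master converts each report into one of its $2b+4$ labelled points, chosen uniformly and independently. It applies Theorem 1 with accuracy $\epsilon/(2b+4)$. On success, with probability at least $1-\epsilon$ over a new pair $(X,Y)$, the classifier $h$ is correct on all $2b+4$ points.

To predict, repeatedly bisect $[-2^{b+1},2^{b+1}]$. At midpoint $t$, keep the upper half exactly when $h(X,t)=+1$. We claim that the current interval always meets $\Lambda$.

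If $t\in\Lambda$, both halves meet $\Lambda$. If $t\notin\Lambda$ and the current length is $2^{s+1}$, then $t$ is $t_s^-$ or $t_s^+$, so the correct half is kept. When the length reaches $1$, either endpoint is within $\xi+1$ of $Y$. ∎

## 4 Summary

An honest majority in each iteration suffices to learn linearly separable $b$-bit data to any accuracy, even when the faults move and are chosen after the draws. No margin or other distributional condition is required. The time is quasi-polynomial for polylogarithmic $f$ and polynomial $b/\epsilon\delta$. Larger $f$ cannot be handled in that time when $f/n$ is constant and $\epsilon$ is a small enough constant.

The exponents are large, and the algorithm is not intended as a practical filter. We do not know whether polynomial time is possible for $n=3$ and $f=1$, or whether the output can be made a single halfspace.

## References

[1] A. Amir, R. Beigel and W. Gasarch. Some connections between bounded query classes and non-uniform complexity. *Information and Computation*, 2003.

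[2] S. Arora and R. Ge. New algorithms for learning in presence of errors. In *ICALP*, 2011.

[3] P. Awasthi, M.-F. Balcan and P. M. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 2017.

[4] B. Barak, P. K. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *STOC*, 2017.

[5] R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 1995.

[6] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[7] P. Blanchard, E. M. El Mhamdi, R. Guerraoui and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. In *NeurIPS*, 2017.

[8] A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

[9] I. Diakonikolas, D. M. Kane and A. Stewart. Learning geometric concepts with nasty noise. In *STOC*, 2018.

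[10] R. Dorfman, N. Yehya and K. Y. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. In *ICML*, 2024.

[11] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] N. Gupta and N. H. Vaidya. Byzantine fault-tolerant parallelized stochastic gradient descent for linear regression. In *Allerton*, 2019.

[13] S. P. Karimireddy, L. He and M. Jaggi. Learning from history for Byzantine robust optimization. In *ICML*, 2021.

[14] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 1993.

[15] A. R. Klivans and R. A. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 2008.

[16] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 2001.

[17] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, MIT Press, 1994.

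[18] R. Ostrovsky and M. Yung. How to withstand mobile virus attacks. In *PODC*, 1991.

[19] R. L. Rivest. Learning decision lists. *Machine Learning*, 1987.

[20] A. A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 2013.

[21] K. Talwar. On the error resistance of hinge loss minimization. arXiv:2012.00989, 2020.

[22] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.

[23] S. Vadhan. On learning vs. refutation. In *COLT*, 2017.

[24] D. Yin, Y. Chen, K. Ramchandran and P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. In *ICML*, 2018.

[25] Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815, 2026.
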